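# Subdifferential representation of convex functions by strongly exposed pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable assumptions, Rockafellar's integration formula for a convex function $g$ needs only the strongly exposed points of $g$, or only the subgradients that are strongly exposed for the conjugate $g^*$. We ask whether the two restrictions can be imposed together. In $\mathbb R^d$ they can, provided the domains of $g$ and $g^*$ have interior points, and the formula then recovers $g$ on the closure of its domain. The proof rests on a two-sided Straszewicz theorem: incident extreme points of a convex body and of its polar are limits of incident exposed points. In every infinite-dimensional separable Banach space we construct a continuous convex function, with continuous conjugate, for which no pair meets both restrictions.

## 1 Introduction

Consider a proper lower semicontinuous convex function $g$ on a real Banach space $X$, and fix a pair $(x_0,x_0^*)$ in the graph of $\partial g$. Each set $S\subset \operatorname{Gr}\partial g$ defines a function

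$$h_S(x)=\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},\tag{1}$$

where $n\ge0$ and $(x_i,x_i^*)\in S$ for $1\le i\le n$. Rockafellar [8] proved that $g=g(x_0)+h_S$ when $S$ is the whole graph. Benoist and Daniilidis [2, Theorem 16] showed that the points $x_i$ can be confined to the set $\exp g$ of strongly exposed points of $g$, if $X$ has the Radon–Nikodym property and $\operatorname{dom}g^*$ has nonempty interior. Their method also gives the dual restriction. If $X$ is reflexive and $\operatorname{dom}g$ has nonempty interior, [2, Theorem 10] applied to the Fréchet derivative recovers $g$ on its domain from slopes $x_i^*\in\exp g^*$. Later work treats weak\* strongly exposed points [5] and nonconvex functions [3].

These refinements restrict one variable at a time, although the graph of $\partial g$ is symmetric under conjugation. *Is it enough to use the pairs with both $x_i\in\exp g$ and $x_i^*\in\exp g^*$?* For a polyhedral function these are the incidences between vertices and facets. In general it is not clear that a single such pair exists. For $g(x)=|x|+x^2/2$, the point $0$ is strongly exposed for $g$, but none of its subgradients is strongly exposed for $g^*$.

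We answer the question in separable spaces. In $\mathbb R^d$ such pairs exist exactly when $\operatorname{dom}g$ and $\operatorname{dom}g^*$ have interior points, and they then recover $g$ on $\overline{\operatorname{dom}g}$ (Theorem 8). In every infinite-dimensional separable Banach space, including $\ell^2$, they may be absent although $g$ and $g^*$ are finite and continuous (Theorem 11).

The positive result comes from a geometric statement (Theorem 5). Straszewicz [10] proved that the extreme points of a convex body in $\mathbb R^d$ are limits of exposed points. We show that this approximation can be made in the body and in its polar at once, while preserving incidence. In particular, every convex body has an exposed point lying on a hyperplane that is the only supporting hyperplane at some boundary point. To our knowledge even this existence statement is new. Asplund's extension [1] of Straszewicz's theorem concerns a single body, and Weis [11] describes the conjugates of individual non-exposed faces. Nor can one simply intersect two residual sets, since the exposed points of a body in $\mathbb R^3$ may be of the first category (Corson [4]).

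## 2 Preliminaries

### 2.1 Strongly exposed pairs

We follow the terminology of [2]. A proper lower semicontinuous function $f$ is *epi-pointed* if $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$. For convex $g$, we write $x\in\exp g$ if $(x,g(x))$ is a strongly exposed point of $\operatorname{epi}g$. Equivalently, for some $v\in X^*$ the function $g-v$ is bounded below and all its minimizing sequences converge to $x$. We call $x$ *extreme for $g$* if $(x,g(x))$ is an extreme point of $\operatorname{epi}g$. The same definitions apply to $g^*$ on $X^*$.

**Definition 1.** A pair $(x,x^*)\in\operatorname{Gr}\partial g$ is *strongly exposed* if $x\in\exp g$ and $x^*\in\exp g^*$. It is *extreme* if $x$ is extreme for $g$ and $x^*$ is extreme for $g^*$. The set of strongly exposed pairs is denoted by $\Sigma(g)$.

On $\mathbb R^d$, a lower semicontinuous convex function with a unique minimizer has bounded sublevel sets [9, Corollary 8.7.1]. Hence, in finite dimensions,

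$$x\in\exp g\iff \partial g^*(v)=\{x\}\ \text{ for some }v.\tag{2}$$

Such a $v$ lies in $\operatorname{int}(\operatorname{dom}g^*)$ [9, Corollary 14.2.2].

### 2.2 Polar bodies

Let $K\subset\mathbb R^d$, $d\ge1$, be compact and convex with $0\in\operatorname{int}K$, and let $P=K^\circ$ be its polar. For $y\in P$ and $x\in K$ put

$$F(y)=\{z\in K:\langle z,y\rangle=1\},\qquad N(x)=\{w\in P:\langle x,w\rangle=1\}.$$

A point $x$ is exposed in $K$ exactly when $\{x\}=F(v)$ for some $v\in P$, and symmetrically for $P$. A pair $(x,y)\in K\times P$ is *incident* if $\langle x,y\rangle=1$. An incident pair is an *extreme pair* of $K$ if both points are extreme, and an *exposed pair* if both are exposed. By compactness, the set $\{y\in P:F(y)\cap B\ne\emptyset\}$ is closed whenever $B$ is closed.

Each boundary point $v$ of $P$ lies in the relative interior of exactly one face $\Phi(v)$ of $P$. Let $M(v)$ be the linear subspace parallel to this face. If $w$ is in the relative boundary of $\Phi(v)$, then $\dim M(w)<\dim M(v)$; see [9, §18] for these facts. Since a face containing $v$ contains $\Phi(v)$, we have

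$$z\in F(v)\ \Longrightarrow\ \Phi(v)\subset N(z)\ \text{ and }\ z\perp M(v).\tag{3}$$

A *cap* of $K$ is its intersection with an open half-space. The caps containing an extreme point $x$ form a base of neighborhoods of $x$ in $K$. Indeed, $x$ can be strictly separated from the compact convex hull of $\{z\in K:|z-x|\ge\varepsilon\}$.

**Lemma 2.** *Let $U$ be a cap of $K$ and $O$ a cap of $P$.*

(i) *If $U$ meets a compact convex set $C\subset K$, then $U$ contains an exposed point of $C$.*

(ii) *If $U\times O$ contains an incident pair, then $\emptyset\ne F(v)\subset U$ for some $v\in O$.*

**Proof.** Write $U=\{z\in K:\langle z,\ell\rangle>a\}$.

(i) The maximum of $\ell$ on $C$ is attained at an extreme point of $C$, which lies in $U$. By Straszewicz's theorem [9, Theorem 18.6], this point is a limit of exposed points of $C$.

(ii) Let $(x,y)\in U\times O$ be incident. For small $t>0$, the positive multiple $v$ of $y+t\ell$ on the boundary of $P$ belongs to $O$. Every $z\in F(v)$ satisfies $\langle z,y+t\ell\rangle\ge1+t\langle x,\ell\rangle$. Hence $\langle z,\ell\rangle\ge\langle x,\ell\rangle>a$. □

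### 2.3 Sections and faces

Let $L\neq\{0\}$ be a subspace of $\mathbb R^d$ and $\pi$ the orthogonal projection onto $L$. The polar of $\pi K$ in $L$ is $P\cap L$. For $v\in P\cap L$, the face of $\pi K$ on which $v$ equals $1$ is $\pi F(v)$.

**Lemma 3.** *Let $v\in L$ be a boundary point of $P$ such that $M(v)\oplus L=\mathbb R^d$, and let $x\in F(v)$.*

(i) *The map $\pi$ is injective on $F(v)$. If $x$ is extreme in $K$, then $(\pi x,v)$ is an extreme pair of $\pi K$.*

(ii) *If $(\pi x,v)$ is an exposed pair of $\pi K$, then $x$ is exposed in $K$, and $\Phi(v)=N(u)$ for some $u\in K$.*

**Proof.** (i) If two points of $F(v)$ have the same projection, their difference is orthogonal to $L$. By (3) it is also orthogonal to $M(v)$, so it vanishes. Thus $\pi$ maps extreme points of $F(v)$ to extreme points of the face $\pi F(v)$. Moreover, $\Phi(v)\cap L=\{v\}$ is a face of $P\cap L$.

(ii) Choose $w\in P\cap L$ with $\pi F(w)=\{\pi x\}$. Then $x\in F(w)$, and (i) gives

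$$F\big(\tfrac12(v+w)\big)=F(v)\cap F(w)=\{x\}.$$

So $x$ is exposed.

Next, lifting a point of $\pi K$ that exposes $v$, we obtain $u\in K$ with $N(u)\cap L=\{v\}$. By (3), $\Phi(v)\subset N(u)$. Let $p\in N(u)$, and write $p-v=a+b$ with $a\in M(v)$ and $b\in L$. For small $s>0$ we have $v-sa\in\Phi(v)$, and therefore

$$v+\frac{s}{1+s}\,b=\frac{s}{1+s}\,p+\frac1{1+s}\,(v-sa)\in N(u)\cap L .$$

Hence $b=0$. The point $v$ is then a convex combination, with positive weights, of $p$ and $v-sa$. As $\Phi(v)$ is a face, it contains $p$. □

An exposed point of an exposed face need not be exposed in the body. The next lemma gives a condition under which it is.

**Lemma 4.** *Let $v$ be a boundary point of $P$ such that $\Phi:=\Phi(v)=N(u)$ for some $u\in K$. Let $O$ be a cap of $P$ containing $v$, and let $B\subset K$ be compact. Assume that $F(v)\cap B=\emptyset$, and that $F(w)\cap B\ne\emptyset$ for every $w\in O$ in the relative boundary of $\Phi$. Then every exposed point $y$ of $\Phi$ lying in $O$ is exposed in $P$.*

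**Proof.** Take $\bar z$ in the relative interior of $F(y)$. Then $y\in N(\bar z)\subset N(z)$ for all $z\in F(y)$. In particular $N(\bar z)\subset N(u)=\Phi$. We show that $N(\bar z)=\{y\}$.

Suppose that $N(\bar z)$ contains a point $p\ne y$. Let $\ell$ attain its maximum on $\Phi$ only at $y$, and fix $\varepsilon>0$ so small that

$$e=y-p+\varepsilon(v-y)$$

satisfies $\langle \ell,e\rangle>0$. For $t>0$, the point $y_t=y+te$ lies in the affine hull of $\Phi$ but not in $\Phi$.

If $z\in B\cap F(y)$, then $\langle z,p\rangle=1$, so $\langle z,e\rangle=\varepsilon(\langle z,v\rangle-1)<0$. Thus the compact set $B_1=\{z\in B:\langle z,e\rangle\ge0\}$ misses $F(y)$. It follows that, for small $t>0$, we have $\langle z,y_t\rangle<1$ for all $z\in B_1$. The same inequality holds on $B\setminus B_1$ for every $t>0$.

Fix such a $t$, small enough that $y_t$ also lies in the open half-space defining $O$. The segment $[v,y_t]$ meets the relative boundary of $\Phi$ at a point $w$, and $w\in O$. Each $z\in B$ takes values less than $1$ at both ends of this segment. Hence $F(w)\cap B=\emptyset$, contrary to the assumption. □

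## 3 Simultaneous exposure in finite dimensions

The geometric core of the paper is the following result.

**Theorem 5.** *Let $K\subset\mathbb R^d$, $d\geq 1$, be compact and convex with $0\in\operatorname{int}K$. For all extreme points $x$ of $K$ and $y$ of $K^\circ$ with $\langle x,y\rangle=1$, there are exposed points $x_n$ of $K$ and $y_n$ of $K^\circ$ such that*

$$\langle x_n,y_n\rangle=1,\qquad x_n\to x,\qquad y_n\to y .$$

**Proof.** We use induction on $d$, the case $d=1$ being clear. Let $Q$ be the closure of the set of extreme pairs. Suppose that some nonempty relatively open set $W\subset Q$ contains no exposed pair.

*Step 1: localization.* Every $(x,y)\in W$ satisfies $F(y)\ne\{x\}$ or $N(x)\ne\{y\}$, since otherwise it would be an exposed pair. Thus $W$ is covered by the sets

$$\{(x,y)\in Q: x\notin D,\ F(y)\cap D\ne\emptyset\},\qquad \{(x,y)\in Q: y\notin D,\ N(x)\cap D\ne\emptyset\},$$

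where $D$ runs over the closed balls with rational center and radius. Each of these is the intersection of an open and a closed subset of $Q$. By Baire's theorem, one of them contains a nonempty open subset $W'$ of $W$. After exchanging $K$ and $P$ if necessary, we may assume that it is of the first kind. Put $B=D\cap K$.

Choose an extreme pair in $W'$, and caps $U\subset K$ and $O\subset P$ containing its two components, so small that $U\cap B=\emptyset$ and $(U\times O)\cap Q\subset W'$. Then

$$F(y)\cap B\ne\emptyset\quad\text{for every extreme pair }(x,y)\in U\times O.\tag{4}$$

We shall reach a contradiction by finding an exposed pair in $U\times O$.

*Step 2: a face of least dimension.* By Lemma 2(ii), the set

$$\mathcal S=\{v\in O: F(v)\cap U\ne\emptyset,\ F(v)\cap B=\emptyset\}$$

is nonempty. Choose $\bar v\in\mathcal S$ for which $k=\dim M(\bar v)$ is least. By Lemma 2(i), $U$ contains an extreme point $\bar x$ of $F(\bar v)$, and $\bar x$ is extreme in $K$. If $k$ were $0$, then $(\bar x,\bar v)$ would be an extreme pair violating (4). So $k\ge1$.

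Since $\bar x\perp M(\bar v)$ and $\langle\bar x,\bar v\rangle=1$, we have $\bar v\notin M(\bar v)$. We can therefore choose a linear complement $L$ of $M(\bar v)$ containing $\bar v$. Its dimension $d-k$ lies between $1$ and $d-1$. Let $\pi$ be the orthogonal projection onto $L$.

*Step 3: use of the induction hypothesis.* By Lemma 3(i), $(\pi\bar x,\bar v)$ is an extreme pair of $\pi K$. It is therefore a limit of exposed pairs $(\pi x_n,v_n)$ of $\pi K$, where $x_n\in F(v_n)$. Every cluster point of $(x_n)$ lies in $F(\bar v)$ and projects to $\pi\bar x$. By injectivity, $x_n\to\bar x$. For large $n$ we thus have $x_n\in U$, $v_n\in O$ and $F(v_n)\cap B=\emptyset$. Fix such an $n$, and write $(x,v)=(x_n,v_n)$.

Then $v\in\mathcal S$, so $\dim M(v)\ge k$. On the other hand, $M(v)\cap L=\{0\}$, because $v$ is extreme in $P\cap L$. Hence $\dim M(v)=k$ and $M(v)\oplus L=\mathbb R^d$. By Lemma 3(ii), $x$ is exposed in $K$, and $\Phi(v)=N(u)$ for some $u\in K$.

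*Step 4: passage to the boundary of the face.* Let $w\in O$ lie in the relative boundary of $\Phi(v)$. Then $\dim M(w)<k$, so $w\notin\mathcal S$. But $x\in F(w)\cap U$ by (3). It follows that $F(w)\cap B\ne\emptyset$, and the assumptions of Lemma 4 are satisfied.

By Lemma 2(i), applied to $P$, the cap $O$ contains an exposed point $y$ of $\Phi(v)$. Lemma 4 shows that $y$ is exposed in $P$, and (3) gives $\langle x,y\rangle=1$. Thus $(x,y)\in U\times O$ is an exposed pair, which is the desired contradiction. □

**Remark 6.** Extreme pairs always exist: take an extreme point $x$ of $K$ and an extreme point of $N(x)$. So exposed pairs always exist too, which is the existence statement of the introduction. In particular, in every nonzero finite-dimensional normed space, some exposed point of the unit ball is normed by an exposed point of the dual ball.

### 3.1 Application: representation of convex functions

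We first transfer Theorem 5 to epigraphs by a projective transformation.

**Proposition 7.** *Let $g$ be a proper lower semicontinuous convex function on $\mathbb R^d$ such that $g$ and $g^*$ are epi-pointed. Then every extreme pair of $g$ lies in the closure of $\Sigma(g)$.*

**Proof.** After a translation and the addition of a linear function, $0$ is interior to both $\operatorname{dom}g$ and $\operatorname{dom}g^*$. Fix $m>\max\{g(0),g^*(0)\}$. Then $m>0$, and $\inf g$ and $\inf g^*$ both exceed $-m$. The map

$$\alpha(x,r)=\frac{\big(\sqrt{2m}\,x,\ r-m\big)}{r+m}$$

is a homeomorphism of $\mathbb R^d\times(-m,\infty)$ onto $H=\mathbb R^d\times(-\infty,1)$. Both $\alpha$ and its inverse map segments to segments. A direct computation gives

$$1-\langle\alpha(x,r),\alpha(y,s)\rangle=\frac{2m\,\big(r+s-\langle x,y\rangle\big)}{(r+m)(s+m)}.\tag{5}$$

Let $K$ be the closure of $\alpha(\operatorname{epi}g)$. It is bounded, because $\inf g>-m$ and $g\ge\rho|\cdot|-c$ for some $\rho>0$ and $c\in\mathbb R$. It contains $0=\alpha(0,m)$ in its interior. We have $K\cap H=\alpha(\operatorname{epi}g)$ and, by (5), $K^\circ\cap H=\alpha(\operatorname{epi}g^*)$. Also by (5), the incident pairs in $H\times H$ are exactly the pairs

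$$\big(\alpha(x,g(x)),\ \alpha(x^*,g^*(x^*))\big),\qquad (x,x^*)\in\operatorname{Gr}\partial g.\tag{6}$$

Extremality is a local property, so an extreme pair of $g$ gives an extreme pair (6) of $K$. By Theorem 5, the latter is a limit of exposed pairs of $K$, which eventually lie in $H\times H$.

It remains to check that if (6) is an exposed pair, then $(x,x^*)\in\Sigma(g)$. Let $F(w)=\{\alpha(x,g(x))\}$. The point $\omega=(0,1)=\lim_{r\to\infty}\alpha(0,r)$ belongs to $K$ but not to $F(w)$. Hence $\langle\omega,w\rangle<1$, that is, $w\in H$. By (6), $w=\alpha(v,g^*(v))$ for some $v$ with $\partial g^*(v)=\{x\}$. So $x\in\exp g$ by (2). Since also $\omega\in K^\circ$, the same argument gives $x^*\in\exp g^*$. □

**Theorem 8.** *Let $g$ be a proper lower semicontinuous convex function on $\mathbb R^d$. Then $\Sigma(g)\ne\emptyset$ if and only if $g$ and $g^*$ are epi-pointed. In this case, for every choice of the initial pair $(x_0,x_0^*)\in\operatorname{Gr}\partial g$ in* (1),

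$$g(x)=g(x_0)+h_{\Sigma(g)}(x)\qquad\text{for all }x\in\overline{\operatorname{dom}g}.\tag{7}$$

**Proof.** Necessity follows from (2) and the sentence after it. Assume now that $g$ and $g^*$ are epi-pointed, and put $h=h_{\Sigma(g)}$. This function is proper, convex and lower semicontinuous. The subgradient inequality gives $h\le g-g(x_0)$, and the term $n=0$ then gives $h(x_0)=0$.

Appending one pair to the chains in (1) shows that $\Sigma(g)\subset\operatorname{Gr}\partial h$. This graph is closed, so by Proposition 7 it contains every extreme pair of $g$.

Let $u\in\operatorname{int}(\operatorname{dom}g)$ be a point of differentiability of $g$, and let $y=\nabla g(u)$. By (2), applied to $g^*$, we have $y\in\exp g^*$, so $y$ is extreme for $g^*$. The closed convex set $C=\partial g^*(y)$ contains $u$, and the graph of $g$ over $C$ is a face of $\operatorname{epi}g$. As $g$ is epi-pointed, $C$ contains no line. By [9, Theorem 18.5], we can write $u=z+e$, where $z$ is a convex combination of extreme points of $C$ and $e$ is in the recession cone of $C$.

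Every extreme point of $C$ forms with $y$ an extreme pair of $g$. Thus extreme pairs exist, and $\Sigma(g)\ne\emptyset$ by Proposition 7. Since the set $\partial h^*(y)$ is convex, we also obtain $y\in\partial h(z)$.

For $t\ge0$ we have

$$h(z+te)-t\langle y,e\rangle\le g(z+te)-g(x_0)-t\langle y,e\rangle=g(z)-g(x_0).$$

The left side is a convex function of $t$, bounded above on $[0,\infty)$, so it is nonincreasing. Hence $h(u)\le h(z)+\langle y,u-z\rangle$. Together with $y\in\partial h(z)$, this yields $y\in\partial h(u)$.

The functions $g$ and $h$ are locally Lipschitz on $\operatorname{int}(\operatorname{dom}g)$, and we have shown that their gradients agree almost everywhere there. So $g-h$ is a constant $c$ on that set. Taking limits along segments [9, Corollary 7.5.1] gives $g=h+c$ on $\overline{\operatorname{dom}g}$. Evaluation at $x_0$ shows that $c=g(x_0)$. □

Since $\Sigma(g^*)$ is obtained from $\Sigma(g)$ by exchanging the coordinates, the same pairs also recover $g^*$ on the closure of its domain.

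**Remark 9.** Equality (7) cannot be extended to all of $\mathbb R^d$. The indicator functions of $[0,\infty)$ and $(-\infty,0]$ both satisfy the assumptions, and both have $\Sigma=\{(0,0)\}$. Nor can we require the two members of a pair to expose each other. For $g(x)=|x|$ we have $\Sigma(g)=\{(0,-1),(0,1)\}$, but neither slope exposes $0$, and $0$ exposes neither slope.

### 3.2 Application: convexification

Theorem 8 sharpens the finite-dimensional case of [2, Corollary 20] on the closed convex hull of the domain.

**Corollary 10.** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and epi-pointed, with domain not contained in a hyperplane. Let $g=\overline{\operatorname{co}}f$ and $(x_0,x_0^*)\in\operatorname{Gr}\partial f$. Then $\Sigma(g)\subset\operatorname{Gr}\partial f$, and*

$$\overline{\operatorname{co}}f=f(x_0)+h_{\Sigma(g)}\quad\text{on }\overline{\operatorname{co}}(\operatorname{dom}f).$$

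**Proof.** We have $g^*=f^*$ and $\overline{\operatorname{dom}g}=\overline{\operatorname{co}}(\operatorname{dom}f)$, so $g$ and $g^*$ are epi-pointed. By [2, Lemma 19], $f(x)=g(x)$ and $\partial f(x)=\partial g(x)$ at every $x\in\exp g$. This gives the inclusion. The same two equalities hold at $x_0$, because $\partial f(x_0)\ne\emptyset$. Now apply Theorem 8. □

## 4 Failure in infinite dimensions

The construction below combines two classical renorming devices: a separated set, which limits the strongly exposed points (compare Lindenstrauss and Phelps [7]), and a compact quadratic perturbation (compare Klee [6]).

**Theorem 11.** *On every infinite-dimensional separable Banach space $X$ there is a convex function $g$ such that $g$ and $g^*$ are finite and bounded on bounded sets, hence continuous, and $\Sigma(g)=\emptyset$.*

**Proof.** Let $A\subset X$ be a maximal set whose points are at mutual distance at least $1$. Let $(e_j)_{j\ge1}$ be dense in the unit ball of $X$. For $p\in X^*$ define

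$$G_1(p)=\sup_{a\in A}\Big\{\langle p,a\rangle-\tfrac12\|a\|^2\Big\},\qquad q(p)=\sum_{j\ge1}2^{-j}\langle p,e_j\rangle^2,\qquad G=G_1+q .$$

Every point of $X$ is within distance $1$ of $A$. Hence $G_1(p)\ge (t-1)\|p\|-\frac12(t+1)^2$ for all $t\ge0$, and we obtain

$$\tfrac12\|p\|^2-2\|p\|-\tfrac12\le G(p)\le\tfrac32\|p\|^2 .$$

The function $G$ is convex and weak\* lower semicontinuous. So $G=g^*$, where $g(x)=\sup_p\{\langle p,x\rangle-G(p)\}$. The preceding estimates show that $g$ and $G$ are bounded on bounded sets.

Let $x\in\exp g$, and choose $v\in X^*$ such that all minimizing sequences of $g-v$ converge to $x$. With $b=2\sum_j2^{-j}\langle v,e_j\rangle e_j\in X$ we have

$$q(p)=q(v)+\langle p-v,b\rangle+q(p-v).\tag{8}$$

In particular, $G(p)\ge\langle p,a\rangle-\frac12\|a\|^2+q(v)+\langle p-v,b\rangle$ for every $a\in A$. Taking conjugates gives

$$g(a+b)-\langle v,a+b\rangle\le-\Big(\langle v,a\rangle-\tfrac12\|a\|^2\Big)-q(v).$$

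If $(a_n)\subset A$ is a maximizing sequence for $G_1(v)$, the right side, evaluated at $a_n$, tends to $-G(v)=\inf(g-v)$. Hence $a_n+b\to x$. Since $A$ is separated, $a_n$ is eventually equal to $\bar a:=x-b$.

Thus $\bar a$ attains the supremum defining $G_1(v)$, and all other terms are smaller by at least a fixed positive amount. For $\|p-v\|\le1$, only a bounded subset of $A$ matters in the supremum defining $G_1(p)$. It follows that $G_1(p)=\langle p,\bar a\rangle-\frac12\|\bar a\|^2$ on some ball $\|p-v\|\le\delta$ with $\delta>0$. By (8),

$$G(p)=G(v)+\langle p-v,x\rangle+q(p-v)\qquad\text{for }\|p-v\|\le\delta.\tag{9}$$

Since $q$ vanishes only at $0$, the point $v$ is the unique minimizer of the convex function $G-x$. Therefore $\partial g(x)=\{v\}$, and it suffices to prove that $v\notin\exp G$.

By (9), $G$ is Fréchet differentiable at $v$ with derivative $x$. So $x$ is the only element of $X^{**}$ that could strongly expose $v$. As $X$ is infinite-dimensional, there are $p_n\in X^*$ such that $\|p_n-v\|=\delta$ and $p_n-v$ vanishes on $e_1,\dots,e_n$. Then $q(p_n-v)\le2^{-n}\delta^2$. By (9), $(p_n)$ is a minimizing sequence of $G-x$, and it does not converge to $v$. Hence $v\notin\exp G$. □

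**Corollary 12.** *For a nonzero separable Banach space $X$, the following are equivalent.*

(a) *$X$ is finite-dimensional.*

(b) *Every continuous convex function $g:X\to\mathbb R$ with finite conjugate has a strongly exposed pair.*

(c) *Every such function satisfies $g=g(x_0)+h_{\Sigma(g)}$ on $X$, for every initial pair in $\operatorname{Gr}\partial g$.*

**Proof.** By Theorem 8, (a) implies (c). If $\Sigma(g)=\emptyset$, then $h_{\Sigma(g)}$ is affine, whereas a function with finite conjugate is not. So (c) implies (b). By Theorem 11, (b) implies (a). □

**Remark 13.** For $X=\ell^2$, [2, Theorem 16] applies both to the function $g$ of Theorem 11 and to its conjugate. Each of the two restrictions is therefore admissible by itself, while together they leave no pair at all. In this example the slopes $v$ in (9) are exposed for $g^*$, though not strongly. We do not know whether Theorem 8 has an analogue in $\ell^2$ for pairs whose members are merely exposed.
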